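# A Short Proof of the Running Time Bound for Multi-Level Sample Sort

Claude

*Autonomous unpublished manuscript*

## Abstract

Axtmann, Bingmann, Sanders and Schulz showed that sample sort with $k$ levels sorts $n$ elements on $p$ processors with imbalance $1+\varepsilon$, using $k$ data exchanges with $O(\sqrt[k]{p})$ messages per processor each. We give a short and complete proof of their running time bound. We work in their model and make their conventions explicit: $p$ is a $k$-th power, $n\ge p$, $\varepsilon$ is bounded, and loads are rounded up to integers. The proof uses a simpler implementation of the algorithm. Rounding message sizes replaces the parallel merging in data delivery, and cutting at fixed target ranks replaces the bin packing of buckets. The probabilistic analysis is a single Chernoff bound. The result holds with high probability and in expectation, and does not need the original upper bounds on $k$ and $1/\varepsilon$.

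## 1 Introduction

Sorting on a large distributed machine involves two competing costs: how often the data is moved, and how many messages a processor has to start. Sample sort moves the data once but lets every processor talk to every other one. Parallel quicksort uses few messages but moves the data a logarithmic number of times.

In the problem considered here, each of $p$ processing elements (PEs) starts with at most $\lceil n/p\rceil$ of the $n$ elements. In the end, reading the local arrays in the order of the PEs must give the sorted sequence.

Adaptive multi-level sample sort (AMS-sort), due to Axtmann, Bingmann, Sanders and Schulz [1], lies between the two extremes. It chooses splitters from a random sample, counts the elements in the resulting buckets, and joins consecutive buckets into $r=\sqrt[k]{p}$ parts. It then delivers each part to its own group of PEs and recurses. Their main theorem [1, Theorem 3] states that AMS-sort with imbalance $1+\varepsilon$ has an implementation with running time

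$$
O\!\left(\frac np\log n+\beta\,\frac{k^2\sqrt[k]{p}}{\varepsilon}\right)+\sum_{i=1}^k\widetilde{\mathrm{Exch}}\!\left(p^{i/k},\,(1+\varepsilon)\frac np,\,O(\sqrt[k]{p})\right),
\tag{1}
$$

provided that $k=O(\log p/\log\log p)$ and $1/\varepsilon=O(\sqrt[k]{n})$. Section 2 explains the notation.

Two steps make their proof difficult. The first is the *grouping of buckets*. It needs a search over greedy packings, a proof of optimality, an accelerated version of the search, and a probabilistic analysis of the packing, which [1] only sketches. The second is *data delivery*, where each receiver must get few elements and also few messages. The solution in [1] exchanges descriptions of the messages and then merges two distributed sequences, using Batcher's network inside an adapted PRAM merging algorithm.

Both steps can be replaced by elementary ones, because (1) already pays for collective operations on vectors of length $O(rk/\varepsilon)$ at every level. Section 4 uses this allowance for data delivery. After rounding, the sizes of all small messages fit into one histogram, from which every sender can compute its destinations locally. Section 5 uses a sample large enough to put a splitter just after each target rank, so there is nothing to pack. The extra sampling cost forms a convergent series over the levels.

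The result is Theorem 1. It gives (1) for all $k\ge1$ and $0<\varepsilon\le1$, where $p$ is a $k$-th power, $n\ge p$, and $(1+\varepsilon)n/p$ is rounded up. No lemma of [1] is assumed.

## 2 Preliminaries

As in [1], keys are distinct, and $p=r^k$ for an integer $r\ge2$. We assume $n\ge p$. The source disregards rounding, whereas we use the integer capacity

$$H=\lceil(1+\varepsilon)n/p\rceil .$$

We take $0<\varepsilon\le1$. The proof in [1] also treats $\varepsilon$ as bounded, since it uses $\sqrt[k]{1+\varepsilon}-1=\Theta(\varepsilon/k)$. A bounded $\varepsilon>1$ is covered by running the algorithm with $\varepsilon=1$.

The even integer

$$b=2\lceil (k+1)/\varepsilon\rceil=\Theta(k/\varepsilon)$$

controls the precision of both splitting and delivery. A *group* consists of $P=r^i$ consecutive PEs. For $i\ge1$, it has $r$ *subgroups* of $q=P/r$ PEs each.

### 2.1 Model of Computation

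We use the model of [1]. A message of $\ell$ words costs $\alpha+\beta\ell$, and an element occupies one word. Comparisons, arithmetic on counters, and drawing a random index take unit time. Counters occupy $O(1)$ words, and $\beta\ge1$.

Broadcast, all-reduction and prefix sum on vectors of length $\ell$ take time $O(\alpha\log P+\beta\ell)$ on $P$ PEs [10].

Irregular communication is a black box. An exchange within a group of $P$ PEs takes time $\mathrm{Exch}(P,h,m)$ if every PE sends at most $h$ words in at most $m$ messages and receives within the same limits. Disjoint groups work concurrently. In [1], $\widetilde{\mathrm{Exch}}$ means $(1+o(1))\,\mathrm{Exch}$, and by convention it also absorbs terms $O(\alpha\log p+\beta r)$. We will display all terms explicitly.

### 2.2 Merging and Tail Bounds

Merging $m\ge2$ sorted lists of total length $\ell$ takes sequential time $O(m+\ell\log m)$ [7]. If $X$ is a sum of independent indicator variables and has mean $\mu$, then [9, Theorem 4.5]

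$$\mathbf P[X<\mu/2]\le e^{-\mu/8}. \tag{2}$$

## 3 More Related Work

Harsh, Kale and Solomonik [4] point out that the greedy packing of [1] is hard to analyze because consecutive loads are dependent, and they formalize a key lemma of that analysis. They also give a simpler argument [4, Lemma 4.1]: a large enough sample hits a small window at every target rank. We use this idea. Computing the global ranks of that whole sample would cost a logarithmic factor more than (1) allows, so we first thin it by the classical oversampling technique [3].

The deterministic delivery algorithm of [1] was implemented by Axtmann and Sanders [2]. Kurpicz, Mehnert, Sanders and Schimek [8] adapted it to strings and retained the parallel merge. We keep its distinction between small and large pieces and its way of counting messages. Filling the space left by small items with large ones also underlies Walker's alias method [11], parallelized in [6]. Rounding sizes to a few values is a standard device in approximation schemes [5]. We have not seen it used to remove the merge from data delivery.

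Keeping local data sorted between levels is taken from the multi-level mergesort in [1].

## 4 Building Blocks

### 4.1 Fast Ranking of a Sample

The following is a version of the folklore grid algorithm described in [1, Section 4.2]. For a group of $P\ge2$ PEs, let $d=\lfloor\sqrt P\rfloor$ and $w=\lceil P/d\rceil$. Divide the PEs into $d$ *rows* of $\lfloor P/d\rfloor$ or $w$ PEs each. Since $d^2\le P\le d(d+2)$, every row has at least $d$ PEs, and

$$dw<2P,\qquad w\le3\sqrt P. \tag{3}$$

**Lemma 1.** *Suppose that every PE holds a sorted list, equal entries lie on the same PE, and each row holds at most $t\ge1$ entries. In time $O((\alpha+\beta t)\log P)$, the first PE of each row can learn the entries of its row and their positions in the sorted sequence of all entries.*

*Proof.* Write $(u,v)$ for the $v$-th PE of row $u$, where $1\le u,v\le d$. Row $u$ merges its lists along a binary tree into one list $A_u$ and broadcasts it within the row. Each PE $(v,v)$ then broadcasts $A_v$ to the PEs $(1,v),\dots,(d,v)$.

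By merging, PE $(u,v)$ counts for each entry of $A_u$ the smaller entries of $A_v$. For $u=v$, it takes the position of the entry in $A_u$ instead. Summing these counts along row $u$ gives the desired positions. Altogether there are $O(\log P)$ rounds, each costing $O(\alpha+\beta t)$. ∎

### 4.2 Delivering Data with a Histogram

Suppose that every PE of a group holds at most $H$ elements, divided into $r$ possibly empty *pieces*. The $j$-th pieces of all PEs form *part* $j$, which must move to subgroup $j$. We describe the assignment for one part. All parts are handled simultaneously.

Call a piece *small* if its size is at most $H/(2r)$, and *large* otherwise. The *weight* of a small piece is its size rounded up to a multiple of $\delta=H/(rb)$. Large pieces have weight $0$. Since $b$ is even, all weights lie in $\{0,\delta,\dots,\frac b2\delta\}$, and in particular are at most $H/(2r)$.

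Order the $P$ pieces by weight, breaking ties by PE number, and let $s_0\le\dots\le s_{P-1}$ be their weights. Define

$$G(z)=\sum_{y=0}^{z-1}\left(\frac Hr-s_y\right),\qquad I_v=\big[\,G(vr),\;G((v+1)r)\,\big)\quad(0\le v<q).$$

Number the elements of the large pieces $0,1,2,\dots$, one piece after another in PE order. Then PE $v$ of the subgroup receives

- the small pieces at positions $vr,\dots,(v+1)r-1$ of the weight order, and
- the elements of large pieces whose numbers lie in $I_v$.

**Lemma 2.** *Suppose that every PE holds at most $H$ elements and every part has at most $\lceil(1-1/b)\,qH\rceil$ elements. Then this rule delivers all elements and gives each PE at most $H$ of them. Each message is a contiguous section of a piece, and delivery takes time*

$$O(H+\alpha\log P+\beta rb)+\mathrm{Exch}(P,H,3r+1).$$

*Proof.* The length of $I_v$ is $H$ minus a sum of $r$ weights, so $H/2\le|I_v|\le H$.

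*All elements are assigned.* Let the small pieces of the part contain $S$ elements, and the large pieces $L$ elements. Rounding adds at most $P\delta=qH/b$ to $S$. By hypothesis, $S+L<(1-1/b)qH+1$. Hence

$$G(P)\ge qH-S-qH/b>L-1,$$

and the intervals $I_v$ cover the numbers $0,\dots,L-1$.

*Loads.* If receiver $v$ gets $x$ elements from small pieces, then $|I_v|\le H-x$. Since $H-x$ is an integer, the half-open interval $I_v$ contains at most $H-x$ integers.

*Messages.* A large piece occupies at most $H$ consecutive numbers, so it meets at most three intervals. Thus every PE sends at most $3r$ messages over all parts. An interval contains fewer than $2r$ large pieces entirely and meets at most two others. Including its at most $r$ small pieces, a receiver gets at most $3r+1$ messages.

*Computing the assignment.* For each part, use one counter per weight and one counter for the elements of large pieces. Perform one prefix sum and one all-reduction on these $r(b/2+2)$ counters. Every PE then knows how many pieces of each weight there are. It also knows the positions of its own pieces in the weight order and the element numbers of its own large pieces.

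The function $G$ is increasing and is linear along each of the at most $b/2+1$ runs of equal weight. One scan of the counters therefore suffices to evaluate $G(z)$, or to find for a given $y$ the index $z$ with $G(z)\le y<G(z+1)$. So a sender finds the at most three receivers of a piece, and the boundaries between them, in time $O(b)$. This is $O(rb)$ for all its pieces. A single exchange then moves the data. ∎

## 5 Adaptive Multi-Level Sample Sort

We first describe how a group forms its parts. Suppose that it holds $N$ elements and that each PE holds a sorted array of at most $H$ of them. The *rank* of a key is the number of elements of the group that do not exceed it. For an oversampling parameter $a>0$, put

$$D=\lfloor qH/b\rfloor+1,\qquad t=\lceil awH/D\rceil,\qquad \mu=\frac{tD}{wH}\ge a .$$

From $D>qH/b$ and (3), we obtain

$$t\le1+\frac{3arb}{\sqrt P},\qquad \frac{dt}{\mu/2}=\frac{2dwH}{D}<4rb. \tag{4}$$

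The group performs four steps.

1. **Sample.** Regard each row as an array of $wH$ cells, with $H$ cells per PE and all surplus cells empty. The first PE of the row draws $t$ cells independently and uniformly at random and broadcasts their addresses within the row. An element enters the sample once for each time its cell is drawn. By counting the draws per cell, every PE lists its sample entries in sorted order in time $O(H+t)$.

2. **Choose splitters.** Apply Lemma 1, and take every $\lceil\mu/2\rceil$-th entry of the sorted sample as a splitter. By (4), there are fewer than $4rb$ splitters. Their holders write them at the proper indices of a vector of length $4rb$ initialized to $\infty$. A minimum all-reduction gives the sorted splitters to all PEs. The last entry, $\infty$, also counts as a splitter.

3. **Count.** Every PE merges the splitters with its local data, which divides that data into buckets. An all-reduction gives the rank of every splitter, including the rank $N$ of $\infty$.

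4. **Cut.** Let $T_j=\lceil jN/r\rceil$ and $R_0=0$. For $1\le j\le r$, let $R_j$ be the smallest splitter rank that is at least $T_j$. One scan finds all these values. Part $j$ consists of the elements with ranks in $(R_{j-1},R_j]$.

**Lemma 3.** *These steps take time $O(H+\alpha\log P+\beta rb+\beta t\log P)$. With probability at least $1-(r-1)e^{-a/8}$, every part has size at most*

$$\lceil N/r\rceil+\lfloor qH/b\rfloor. \tag{5}$$

*Proof.* The time bound is the sum of the costs of Lemma 1, the collective operations, and $O(H+t+rb)$ local work.

We have $R_{j-1}\ge T_{j-1}$, $T_j-T_{j-1}\le\lceil N/r\rceil$, and $R_r=T_r=N$. It therefore suffices to show that, for each $1\le j<r$, the inequality $R_j\le T_j+D-1$ fails with probability at most $e^{-a/8}$.

If $T_j+D-1\ge N$, the inequality always holds. Otherwise, consider the $D$ elements with ranks $T_j,\dots,T_j+D-1$, and let $X$ be the number of draws that hit one of them. Each of these elements is hit by each of the $t$ draws in its row with probability $1/(wH)$. So $X$ is a sum of independent indicators, one per draw, and has mean $\mu$.

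By (2), $X\ge\lceil\mu/2\rceil$ except with probability $e^{-\mu/8}\le e^{-a/8}$. These $X$ entries are consecutive in the sorted sample, so in that case one of them is a splitter. Its rank lies between $T_j$ and $T_j+D-1$. ∎

The whole algorithm starts by sorting locally. A group with more than one PE runs Steps 1–4, repeating them until (5) holds. Every PE can test this from the ranks it knows. The group then delivers the parts by Lemma 2. Each PE merges the at most $3r+1$ sorted lists it receives, and the subgroups recurse.

**Theorem 1.** *Let $p=r^k$ with integers $r\ge2$ and $k\ge1$, let $n\ge p$ and $0<\varepsilon\le1$, and fix a constant $c\ge1$. With $a=8(c+1)\ln p$, this implementation of AMS-sort sorts the input and leaves at most $H=\lceil(1+\varepsilon)n/p\rceil$ elements on each PE. With probability at least $1-p^{-c}$, and also in expectation, its running time is at most*

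$$
O\!\left(\frac np\log n+\beta\,\frac{k^2r}{\varepsilon}\right)+\sum_{i=1}^k\Big(\mathrm{Exch}(r^i,H,3r+1)+O(\alpha\log r^i)\Big).
\tag{6}
$$

*Proof.* *Correctness.* We maintain the following invariant. In a group of $P=r^i$ PEs, each PE holds a sorted array of at most $H$ elements, and the total is

$$N\le\left\lceil\left(1-\frac{i+1}{b}\right)PH\right\rceil .$$

For $i=k$ this holds because $(1-\frac{k+1}{b})\,pH\ge(1-\frac\varepsilon2)(1+\varepsilon)n\ge n$. Suppose that it holds for some $i\ge1$. By (5) and the identity $\lceil\lceil x\rceil/r\rceil=\lceil x/r\rceil$, each part has size at most

$$\left\lceil\left(1-\frac{i+1}{b}\right)qH\right\rceil+\left\lfloor\frac{qH}{b}\right\rfloor\le\left\lceil\left(1-\frac ib\right)qH\right\rceil .$$

This is the required total for $i-1$. It also implies the hypothesis of Lemma 2, so each PE again holds at most $H$ elements. The parts are consecutive key ranges, and hence the final output is sorted.

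*Time without repetitions.* The initial sort takes time $O(H\log n)$, and merging takes $O(H\log r+r)$ per level. Write $P_i=r^i$, and let $t_i$ be the corresponding value of $t$. By Lemmas 2 and 3, the cost apart from the sum in (6) is

$$O\Big(H\log n+kH\log r+\beta krb+\beta\sum_{i=1}^k t_i\log P_i\Big). \tag{7}$$

Since $a=O(k\log r)=O(k\log P_i)$, inequality (4) gives

$$\sum_{i=1}^k t_i\log P_i\le k\log p+O(krb)\sum_{i=1}^k\frac{\log^2P_i}{\sqrt{P_i}}=O(krb).$$

Here $\log p=k\log r\le rb$, and the last series is bounded because its $i$-th term is $O(P_i^{-1/3})=O(2^{-i/3})$. Finally, $H=O(n/p)$, $k\log r\le\log n$ and $b=O(k/\varepsilon)$. So (7) is bounded by the first term of (6).

*Repetitions.* Whatever happened earlier, an attempt fails with probability at most $f=(r-1)p^{-c-1}\le1/2$. Exactly $(p-1)/(r-1)$ groups are split. Therefore all first attempts succeed with probability at least $1-p^{-c}$.

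The expected total number of repetitions is at most $\frac{p-1}{r-1}\cdot\frac f{1-f}\le2p^{-c}\le1$. A repetition involves no call to $\mathrm{Exch}$, and its cost is bounded by the $O$-terms of (6). This proves the bound in expectation. ∎

Each summand in (6) has the form $\widetilde{\mathrm{Exch}}(p^{i/k},H,O(\sqrt[k]{p}))$, so Theorem 1 gives (1). The upper bounds on $k$ and $1/\varepsilon$ are unnecessary because the local data stays sorted. The implementation in [1] instead sorts locally at the end. Appendix A shows that the proof covers this order of work too, under the original restrictions.

## 6 Conclusion

The running time bound for AMS-sort follows from grid ranking, one Chernoff bound, and a delivery rule that each sender evaluates from a histogram. Each level makes exactly one irregular exchange.

Two auxiliary results of [1] turn out to be unnecessary for the theorem, and we do not reprove them: the smaller sample size permitted by greedy packing, and perfectly balanced delivery. The latter is still needed for the multi-level mergesort of [1], which leaves no room for rounding. It would be interesting to obtain it as well from a constant number of collective operations and one exchange.

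## A Sorting Locally at the End

Omit the initial sort and the merging of received lists, and sort locally after the last level, in time $O(H\log n)$. Two steps then need extra local work.

In Step 1, a PE sorts its at most $\min(H,t)$ distinct sampled elements. Since $a=O(rb)$, inequality (4) gives $t=O((rb)^2)$, so this takes time $O(H\log(rb))$. In Step 3, a PE distributes its elements to buckets by binary search among the splitters, in time $O(H\log(rb)+rb)$.

The rest of the analysis is unchanged, so (6) grows by $O(kH\log(rb))$. If $k=O(\log p/\log\log p)$ and $1/\varepsilon=O(\sqrt[k]{n})$, then

$$k\log(rb)=O\big(\log p+k\log(2k)+k\log(1/\varepsilon)\big)=O(\log n).$$

Under these restrictions, (6) therefore holds for this implementation as well.
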